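# A Short Proof of the Two-Layer Inner Bound for Secret Key Generation with Correlated Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper revisits secret key generation over a memoryless wiretap channel whose terminals hold correlated i.i.d. sources. All alphabets are finite, and the sources are independent of the channel. A short, self-contained proof is given of the two-layer inner bound of Bassi, Piantanida, and Shamai, including its boundary points and cardinality bounds. The code is obtained by conditioning a product distribution on one bin of a nested random binning, and a single consequence of Jensen's inequality accounts for encoding, decoding, and secrecy. For key rates strictly below the bound, and with an arbitrarily small excess of channel uses per source symbol, the error probability, the leakage, and the nonuniformity of the key decay exponentially.

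## I. Introduction

Noise can protect a transmission. Wyner [2] and Csiszár and Körner [3] show that a sender, Alice, can exploit the difference between two channels to reach a receiver, Bob, while an eavesdropper, Eve, learns almost nothing. Correlated observations are a second source of secrecy, since Alice and Bob may distill a secret key from them [4], [5].

We consider the model in which both resources are present. Each terminal first observes a source, and Alice then transmits over a wiretap channel that is independent of the sources. No public discussion is available. Bassi, Piantanida, and Shamai [1, Thm. 2] establish an achievable key rate for this model with two auxiliary layers for the source and two for the channel. Our purpose is to prove their theorem more simply.

### A. Related Work

Two layers of source description appear in the work of Ahlswede and Csiszár [5] and, with a rate-limited public link, in that of Csiszár and Narayan [6]. Khisti *et al.* [7] and Prabhakaran *et al.* [8] combine sources with a wiretap channel using one description layer. The second layer is added in [1], and the resulting bound is tight under several less-noisy conditions (see also [9]).

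The proof in [1] builds separate superposition codebooks for the source and the channel and links them by several binnings. It requires concentration estimates for the encoder's index and for Eve's list of candidates, two virtual decoders, an equivocation bound from wiretap coding, and Fourier–Motzkin elimination on seventeen inequalities.

The simplest earlier derivation known to us goes through the theorem of Bunin *et al.* [10] on state-dependent wiretap channels, which extends [11] and is revisited by Han and Sasaki [12]. That theorem also covers secret messages and semantic security, and it contains the bound of [1] for one channel use per source symbol. Its proof combines a superposition codebook, a likelihood encoder, a decoding analysis, and two strong soft-covering lemmas.

The ingredients of our proof come from other work. Binning nested i.i.d. variables, fixing the bin index, and using the resulting conditional distribution as an encoder is the method of Yassaee, Aref, and Gohari [13], [14]; related constructions are found in [15], [16]. That method normally rests on two separate theorems, one on Slepian–Wolf decoding and one on the independence of bin indices. We replace both by Lemma 1, which is the Jensen step behind privacy amplification [17], in the pointwise form used by Hayashi [18]. Hou and Kramer [19] use the same step for channel resolvability, and Tan and Hayashi [20] study the uncertainty that remains after hashing. Three smaller devices are also borrowed: the comparison of entropies by coupling [21], the common part of two sources [22], and the two-stage reduction of alphabets [3].

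### B. Contributions and Organization of the Paper

Our contribution is the proof; the rate region is that of [1]. We express the three requirements on the code as nonnegative Shannon quantities:

- the bin reveals little about Alice's source;
- the bin leaves Bob little uncertainty; and
- the bin leaves Eve almost full uncertainty about the key.

The same inequality bounds all three, and averaging their sum selects a code. The two binning rates are given explicitly, so no rates need to be eliminated. The argument uses no typical sets, no covering, packing, or soft-covering lemma, and no earlier coding theorem. It applies directly to any ratio of channel uses to source symbols.

Section II describes the model, and Section III states the results. The main argument occupies Section IV, and Section V closes the paper. The appendices deal with constraints that hold with equality and with the alphabet sizes.

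### Notation and Conventions

All random variables are finite, and logarithms are in base 2. We write $[1:M]$ for $\{1,\dots,M\}$, $h_2$ for the binary entropy function, and $D(\cdot\|\cdot)$ for relative entropy. An expression such as $p(S|G)$ is the conditional probability $p(s|g)$ evaluated at the random pair $(S,G)$; it is almost surely positive. A sequence is *exponentially small* if it is at most $2^{-cn}$ for some $c>0$ and all large $n$.

## II. Preliminaries

### A. Problem Definition

The sequences $A^n$, $B^n$, and $E^n$ of Alice, Bob, and Eve consist of $n$ independent draws from $p(abe)$. Alice has $m$ uses of a memoryless channel $p(yz|x)$, which delivers $Y^m$ to Bob and $Z^m$ to Eve and does not depend on the sources.

**Definition 1 (Code).** In a $(2^{nR_k},n,m)$ code, Alice computes a channel input $X^m$ and a key $K\in[1:\lceil 2^{nR_k}\rceil]$ from $A^n$ and independent local randomness. Bob computes an estimate $\hat K$ from $(B^n,Y^m)$. The error probability, leakage, and nonuniformity are

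$$
\mathsf P_e=\Pr\{\hat K\ne K\},\qquad \mathsf L=I(K;E^nZ^m),\qquad \mathsf U=nR_k-H(K). \tag{1}
$$

**Definition 2 (Achievability).** A pair $(\eta,R_k)$ of nonnegative numbers is *achievable* if, whatever $\epsilon>0$, all large $n$ admit a $(2^{nR_k},n,m)$ code with

$$
m\le(\eta+\epsilon)n,\qquad \mathsf P_e\le\epsilon,\qquad \mathsf L\le n\epsilon,\qquad \mathsf U\le n\epsilon. \tag{2}
$$

### B. Standard Facts

Besides Jensen's inequality and the basic properties of entropy, the main argument uses three textbook facts.

- *Pinsker's inequality* [23]: the total variation distance $\tau=\frac12\sum|p-p'|$ is at most $\sqrt{D(p\|p')}$.
- *Coupling:* two distributions at distance $\tau$ are the marginals of a pair of variables that differ with probability $\tau$.
- *Hoeffding's inequality* [24]: a sum of $r$ independent variables in $[-b,b]$ exceeds its mean by $t>0$ or more with probability at most $e^{-t^2/(2rb^2)}$.

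## III. Main Results

### A. Inner Bound

**Theorem 1 ([1, Thm. 2]).** *Let $\eta\ge0$, and let finite random variables with joint distribution*

$$
p(q|t)\,p(tx)\,p(yz|x)\,p(abe)\,p(v|a)\,p(u|v) \tag{3}
$$

*satisfy*

$$
I(U;A|B)\le\eta\, I(Q;Y),\qquad I(V;A|B)\le\eta\, I(T;Y). \tag{4}
$$

*Then $(\eta,R_k)$ is achievable whenever $0\le R_k\le R_0$, where*

$$
R_0=\eta\,[I(T;Y|Q)-I(T;Z|Q)]+I(V;B|U)-I(V;E|U). \tag{5}
$$

*The set of pairs obtained in this way is unchanged by the restrictions $|\mathcal U|\le|\mathcal A|+2$, $|\mathcal V|\le(|\mathcal A|+1)(|\mathcal A|+2)$, $|\mathcal Q|\le|\mathcal X|+2$, and $|\mathcal T|\le(|\mathcal X|+1)(|\mathcal X|+2)$.*

### B. Strong Secrecy

We deduce the theorem from a statement about the unnormalized quantities in (1).

**Proposition 1.** *Assume (3) and (4), and let $0\le R_k<R_0$ and $\epsilon>0$. Then there are $(2^{nR_k},n,m)$ codes with $m\le(\eta+\epsilon)n$ for which $\mathsf P_e$, $\mathsf L$, and $\mathsf U$ are exponentially small.*

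*Proof:* Section IV treats strict inequalities in (4), and Appendix A removes the strictness. ∎

*Proof of Theorem 1:* A constant key suffices if $R_k=0$. Otherwise, apply Proposition 1 at a rate $R\ge0$ with $R_k-\epsilon/2<R<R_k$, and regard the key as an element of $[1:\lceil2^{nR_k}\rceil]$. This adds at most $n\epsilon/2$ to $\mathsf U$ and changes nothing else, so (2) holds for large $n$. The alphabet sizes are obtained in Appendix B. ∎

**Remark 1.** An upgrade to strong secrecy by further reconciliation and privacy amplification is outlined in [1]. Proposition 1 needs no such second stage.

## IV. Proof of Proposition 1 under Strict Constraints

We first outline the strategy. Draw all variables from the product distribution, as if there were no code, and condition on the event that the auxiliary sequences fall in a given bin. The result describes a legitimate protocol, except that the distribution of Alice's source has been altered. We look for a bin for which this alteration is negligible, Bob can recover the auxiliary sequences, and a hash of them is hidden from Eve.

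Throughout this section, both inequalities in (4) are strict and $m=\lfloor\eta n\rfloor$.

### A. Codebook Generation

Draw $n$ independent copies of $(U,V,A,B,E)$ and, independently, $m$ independent copies of $(Q,T,X,Y,Z)$, according to (3). Group them as

$$
W=(U^n,Q^m),\quad S=(W,V^n,T^m),\quad \bar Y=(B^n,Y^m),\quad \bar Z=(E^n,Z^m).
$$

Thus $W$ is the lower layer, $S$ comprises both layers, and $\bar Y$ and $\bar Z$ are the observations of Bob and Eve. The joint distribution factors as

$$
p(a^n)\,p(s,x^m|a^n)\,p(b^ne^n|a^n)\,p(y^mz^m|x^m). \tag{6}
$$

Let $M_k=\lceil2^{nR_k}\rceil$, and let $M_1,M_2$ be positive integers, to be fixed in Section IV-F. Assign the following labels uniformly at random, independently of one another and of the variables above:

1. to every $w$, a label $f_1(w)\in[1:M_1]$;
2. to every $s$, labels $f_2(s)\in[1:M_2]$ and $f_k(s)\in[1:M_k]$.

Write $\Theta=(f_1,f_2,f_k)$. The *bin* is $F=(f_1(W),f_2(S))$ and the *key* is $K=f_k(S)$.

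The analysis involves the five random variables

$$
\begin{gathered}
\lambda_1=M_1\,p(W|A^n),\qquad \lambda_2=M_1M_2\,p(S|A^n),\\
\lambda_3=\frac1{M_2\,p(S|W\bar Y)},\qquad \lambda_4=\frac1{M_1M_2\,p(S|\bar Y)},\qquad \lambda_5=M_2M_k\,p(S|W\bar Z),
\end{gathered} \tag{7}
$$

and the number $\Delta=\sum_{i=1}^5\mathbb E\log(1+\lambda_i)$.

### B. Codebook Selection

**Lemma 1.** *Let $S,G,\Theta$ be any finite random variables with $\Theta$ independent of $(S,G)$. Let $\phi$ be a map on the alphabet of $S$ that is determined by $\Theta$, and put $\kappa(s,s')=\Pr\{\phi(s)=\phi(s')\}$. Then*

$$
H(\phi(S)|G\Theta)\ge-\mathbb E\log\sum_{s'}p(s'|G)\,\kappa(S,s').
$$

*Proof:* By independence, the left side equals $-\mathbb E\log\sum_{s'}p(s'|G)\,\mathbf 1\{\phi(s')=\phi(S)\}$. Fix $(S,G)$ and apply Jensen's inequality to the expectation over $\Theta$. ∎

Two distinct values of $S$ share a bin with probability $1/M_2$ if their lower layers agree, and with probability $1/(M_1M_2)$ otherwise. Hence, for $G=A^n$ or $G=\bar Y$,

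$$
H(F|G\Theta)\ge-\mathbb E\log\Big[p(S|G)+\frac{p(W|G)}{M_2}+\frac1{M_1M_2}\Big]. \tag{8}
$$

Let $\Omega=(F,\Theta)$. We obtain one estimate for each terminal.

*1) Alice:* Since $\Theta$ is independent of $A^n$, inequality (8) gives

$$
I(\Omega;A^n)\le\log (M_1M_2)-H(F|A^n\Theta)\le\mathbb E\log(1+\lambda_1+\lambda_2). \tag{9}
$$

*2) Bob:* Since $F$ is a function of $(S,\Theta)$ and $p(S|\bar Y)=p(W|\bar Y)\,p(S|W\bar Y)$, inequality (8) gives

$$
H(S|\bar Y\Omega)=H(S|\bar Y)-H(F|\bar Y\Theta)\le\mathbb E\log(1+\lambda_3+\lambda_4). \tag{10}
$$

*3) Eve:* We have

$$
\begin{aligned}
H(K|\bar Z\Omega)&\overset{(a)}\ge H(K\,|\,f_2(S),W\bar Z\Theta)\\
&\overset{(b)}\ge H(K,f_2(S)\,|\,W\bar Z\Theta)-\log M_2\\
&\overset{(c)}\ge-\mathbb E\log\Big[p(S|W\bar Z)+\frac1{M_2M_k}\Big]-\log M_2\\
&=\log M_k-\mathbb E\log(1+\lambda_5),
\end{aligned} \tag{11}
$$

where

- (a) holds because $(f_2(S),W,\Theta)$ determines $\Omega$;
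- (b) holds because $f_2(S)$ takes at most $M_2$ values; and
- (c) is Lemma 1 with $\phi=(f_k,f_2)$ and $G=(W,\bar Z)$.

Combining (9)–(11) with $1+x+y\le(1+x)(1+y)$ for $x,y\ge0$, we get

$$
I(\Omega;A^n)+H(S|\bar Y\Omega)+\big[\log M_k-H(K|\bar Z\Omega)\big]\le\Delta .
$$

The left side is an average over the values of $\Omega$. Some value $\omega$ of positive probability therefore satisfies

$$
D\big(p_\omega(a^n)\,\|\,p(a^n)\big)+H_\omega(S|\bar Y)+\big[\log M_k-H_\omega(K|\bar Z)\big]\le\Delta, \tag{12}
$$

where the subscript denotes conditioning on $\Omega=\omega$. The three terms are nonnegative, so each is at most $\Delta$. We fix this $\omega$, that is, the three maps and one bin. It is part of the code and is known to all terminals.

### C. Encoding

Conditioning on $\Omega=\omega$ multiplies (6) by a function of $s$ alone, namely the normalized indicator of the bin. The last two factors of (6) are therefore unaffected, and $p_\omega$ factors as

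$$
p_\omega(a^n)\,p_\omega(s,x^m|a^n)\,p(b^ne^n|a^n)\,p(y^mz^m|x^m). \tag{13}
$$

On observing $a^n$, Alice draws $(S,X^m)$ from $p_\omega(s,x^m|a^n)$ and transmits $X^m$. This conditional distribution is defined arbitrarily when $p_\omega(a^n)=0$. Her local randomness can be taken to be a table with one independent draw for each $a^n$.

The distribution $p'$ produced by this protocol is (13) with the true source distribution $p(a^n)$ in place of $p_\omega(a^n)$. The total variation distance $\tau$ between $p'$ and $p_\omega$ thus equals the distance between these two marginals. By (12) and Pinsker's inequality,

$$
\tau\le\sqrt\Delta. \tag{14}
$$

### D. Decoding and Key Generation

Bob chooses an $\hat S$ that maximizes $p_\omega(s|\bar Y)$, and decides arbitrarily if $p_\omega(\bar Y)=0$. The keys are $K=f_k(S)$ and $\hat K=f_k(\hat S)$.

A distribution whose largest probability is $\mu$ has entropy at least $-\log\mu\ge1-\mu$. Under $p_\omega$, the event $\hat S\ne S$ therefore has probability at most $H_\omega(S|\bar Y)\le\Delta$. In the actual protocol,

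$$
\mathsf P_e\le\Delta+\tau. \tag{15}
$$

### E. Key Uniformity and Leakage

Couple $p_\omega$ and $p'$ so that the outcomes differ with probability $\tau$, and let $\Upsilon$ be the indicator of this event. With primes marking the variables of the actual protocol,

$$
\begin{aligned}
\log M_k-\Delta\le H_\omega(K|\bar Z)&\le h_2(\tau)+H(K|\bar Z\Upsilon)\\
&\le h_2(\tau)+\tau\log M_k+(1-\tau)H(K'|\bar Z',\Upsilon=0)\\
&\le h_2(\tau)+\tau\log M_k+H(K'|\bar Z').
\end{aligned}
$$

Both $\mathsf L$ and $\mathsf U$ are at most $\log M_k-H(K'|\bar Z')$. Hence

$$
\max\{\mathsf L,\mathsf U\}\le\Delta+h_2(\tau)+\tau\log M_k. \tag{16}
$$

### F. Sufficient Conditions

Since $\log M_k=O(n)$, the bounds (14)–(16) reduce the proof to making $\Delta$ exponentially small. The product structure and the Markov chains in (3) give

$$
\begin{aligned}
H(W|A^n)-H(W|\bar Y)&=m\,I(Q;Y)-n\,I(U;A|B),\\
H(S|A^n)-H(S|\bar Y)&=m\,I(T;Y)-n\,I(V;A|B),\\
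H(S|W\bar Z)-H(S|W\bar Y)-nR_k&=n(R_0-R_k)+O(1).
\end{aligned} \tag{17}
$$

By our three strict inequalities, there is a $\delta>0$ such that each line of (17) is at least $3n\delta$ for large $n$. Choose

$$
M_1=\big\lceil2^{H(W|\bar Y)+n\delta}\big\rceil,\qquad M_2=\big\lceil2^{H(S|W\bar Y)+n\delta}\big\rceil,
$$

so that $\log(M_1M_2)=H(S|\bar Y)+2n\delta+O(1)$. Then

$$
\begin{aligned}
\mathbb E\log\lambda_1&=\log M_1-H(W|A^n)&&\le-2n\delta+O(1),\\
\mathbb E\log\lambda_2&=\log(M_1M_2)-H(S|A^n)&&\le-n\delta+O(1),\\
\mathbb E\log\lambda_3&=H(S|W\bar Y)-\log M_2&&\le-n\delta,\\
\mathbb E\log\lambda_4&=H(S|\bar Y)-\log(M_1M_2)&&\le-2n\delta,\\
\mathbb E\log\lambda_5&=\log(M_2M_k)-H(S|W\bar Z)&&\le-2n\delta+O(1).
\end{aligned}
$$

Every conditional probability in (7) is a product of $n+m$ independent factors, which take values in a fixed finite set of positive numbers. For instance, $p(W|A^n)=\prod_ip(U_i|A_i)\prod_jp(Q_j)$. The next lemma therefore applies to each $\lambda_i$.

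**Lemma 2.** *Suppose that $\log\lambda$ is a deterministic term plus a sum of $O(n)$ independent, uniformly bounded variables, and that $\mathbb E\log\lambda\le-n\delta+O(1)$ for some $\delta>0$. Then $\mathbb E\log(1+\lambda)$ is exponentially small.*

*Proof:* By Hoeffding's inequality, the event $\lambda>2^{-n\delta/2}$ has exponentially small probability. On this event $\log(1+\lambda)=O(n)$, because $\log\lambda$ exceeds its mean by at most $O(n)$. Outside it, $\log(1+\lambda)\le2^{-n\delta/2}\log e$. ∎

Thus $\Delta$ is exponentially small, and so are $\mathsf P_e$, $\mathsf L$, and $\mathsf U$. ∎

**Remark 2.** In (11), Eve is given the lower layer $W$ outright, and the second bin index costs at most $\log M_2$ bits. We never need to know what she can decode. This is why the virtual decoders of [1], and the additional rate conditions they bring, do not arise.

## V. Summary and Concluding Remarks

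We derived the two-layer inner bound of [1], for finite memoryless sources independent of a finite memoryless channel, from one entropy inequality for random maps. Once the source and channel variables are grouped by layer, the three conditions of the theorem become the three entropy gaps in (17). These gaps leave room for bins in which Bob can decode, which barely disturb Alice's source, and which hide the key from Eve.

The paper concerns achievability for key generation only. We have not addressed the gap to the outer bound of [1], nor the secret messages and semantic security treated in [10].

## Appendix A: Constraints That Hold with Equality

We complete the proof of Proposition 1, assuming only (4). Let $C$ be the capacity of Bob's channel $p(y|x)$.

*1) Positive capacity:* Put $\eta'=\eta+\epsilon$, and let $\Sigma$ be binary with $\Pr\{\Sigma=1\}=\epsilon/\eta'$. If $\Sigma=0$, draw $(\tilde Q,\tilde T,X')$ from $p(qtx)$. If $\Sigma=1$, let $\tilde Q=\tilde T=X'$ have a capacity-achieving distribution. Set $Q'=(\Sigma,\tilde Q)$ and $T'=(\Sigma,\tilde T)$, and let $(Y',Z')$ be the channel outputs for $X'$.

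These variables have the form required by (3). Conditioning on $\Sigma$, which is a function of $Q'$ and of $T'$, gives

$$
\begin{gathered}
\eta' I(Q';Y')\ge\eta\,I(Q;Y)+\epsilon C,\qquad \eta' I(T';Y')\ge\eta\,I(T;Y)+\epsilon C,\\
\eta'[I(T';Y'|Q')-I(T';Z'|Q')]=\eta\,[I(T;Y|Q)-I(T;Z|Q)].
\end{gathered}
$$

Both constraints are now strict and $R_0$ is unchanged. Section IV supplies the required codes with $m=\lfloor\eta'n\rfloor$.

*2) Zero capacity:* Here $I(T;Y)=I(T;Y|Q)=0$, so (4) forces $I(V;A|B)=0$. Together with (3), this gives

$$
p(v|a)=p(v|ab)=p(v|b)\qquad\text{whenever }p(ab)>0.
$$

The finite random variable $J=p_{V|A}(\cdot|A)=p_{V|B}(\cdot|B)$ is therefore known to both Alice and Bob. Given $J$, the pair $(U,V)$ is independent of $(A,B,E)$. By the chain rule and data processing,

$$
R_0\le I(V;B|U)-I(V;E|U)\le I(V;B|UE)\le I(UV;B|E)\le H(J|E).
$$

Alice transmits a fixed sequence, so that $Z^m$ is independent of the sources. Both users take $K=f_k(J^n)$, and $\mathsf P_e=0$. For a uniformly random map $f_k$ into $[1:M_k]$, Lemma 1 gives

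$$
\log M_k-H(K|E^nf_k)\le\mathbb E\log\big(1+M_k\,p(J^n|E^n)\big).
$$

Since $R_k<H(J|E)$, the right side is exponentially small by Lemma 2. Some fixed $f_k$ satisfies the same bound, and for that map the left side dominates $\mathsf L$ and $\mathsf U$. ∎

## Appendix B: Proof of the Cardinality Bounds

We use the following fact from linear programming. If a nonempty bounded set of nonnegative weight vectors is defined by $r$ linear equations, then any linear function attains its maximum on that set at a vertex, and a vertex has at most $r$ nonzero entries.

Write the source part of (3) as $p(u)\,p(v|u)\,p(a|uv)\,p(be|a)$. It enters (4) and (5) only through

$$
\begin{gathered}
I(U;A|B)=H(A|B)-H(A|BU),\qquad I(V;A|B)=H(A|B)-H(A|BUV),\\
\Gamma=I(V;B|U)-I(V;E|U)=H(B|U)-H(E|U)+H(E|UV)-H(B|UV).
\end{gathered}
$$

We keep $p(a|uv)$ and $p(be|a)$ fixed and change the other two factors within their supports.

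1. For each $u$, choose weights $p(v|u)$ that maximize $H(E|V,U=u)-H(B|V,U=u)$ while preserving $H(A|BV,U=u)$ and $p(a|u)$ for all $a$. These are $|\mathcal A|+1$ linear equations, and they imply normalization. At most $|\mathcal A|+1$ values of $v$ are thus needed for each $u$. The distribution of $(U,A,B,E)$ is unchanged, so $\Gamma$ does not decrease.
2. Choose weights $p(u)$ that maximize $\Gamma$ while preserving $H(A|BU)$, $H(A|BUV)$, and $p(a)$ for all $a$. All these quantities are linear in $p(u)$, so at most $|\mathcal A|+2$ values of $u$ are needed.

Finally, take the pair $(U,V)$ as the new $V$. It has at most $(|\mathcal A|+1)(|\mathcal A|+2)$ values and determines $U$, so (3) holds. The left sides of (4) are unchanged, and $\Gamma$ has not decreased.

The channel part is reduced by the same two steps, with $(Q,T,X,Y,Z)$ in place of $(U,V,A,B,E)$ and with $H(Y|Q)$ and $H(Y|QT)$ as the preserved entropies. Since $p(x)$ is preserved, so are the right sides of (4), while $I(T;Y|Q)-I(T;Z|Q)$ does not decrease. ∎
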